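# Certified PTR: Privately Releasing One Regression Coefficient Without Paying $d/\epsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares estimates one coefficient of a $d$-dimensional Gaussian linear model to accuracy $\alpha$ from $d+O(1/\alpha^2)$ samples. Existing polynomial-time differentially private estimators need about $d/\epsilon$ samples even for constant $\alpha$. We give a polynomial-time $(\epsilon,\delta)$-private estimator that needs

$$d+\tilde O\left(\frac1{\alpha^2}+\frac1{\alpha\epsilon}+\min\left\{\frac1{\epsilon^2},\Big(\frac d\epsilon\Big)^{2/3}\right\}\right)$$

samples, with no dependence on the covariance, the noise level or the size of the coefficients. It privately tests an upper bound on a local sensitivity, or equivalently on a data-dependent privacy loss in the language of Redberg, Zhu and Wang's generalized Propose-Test-Release framework. Our bound is the gap between two semidefinite relaxations of trimmed least squares. The sample size is optimal up to logarithms for $\epsilon\ge d^{-1/2}$. For smaller $\epsilon$, it is nearly optimal among efficient estimators under a planted sparse vector conjecture.

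## 1 Introduction

Differential privacy (DP) must hold on every dataset, including those in which one record controls the answer. In regression with many covariates, guarding against such datasets is expensive. This is so even when the analyst wants only one coefficient, such as a treatment effect, and the other covariates are controls.

Without privacy, each control costs one sample. With privacy, the polynomial-time methods we know of pay about $1/\epsilon$ samples per control. Subsample-and-aggregate needs $1/\epsilon$ blocks of $d$ samples. A private test of the smallest eigenvalue of the Gram matrix must overcome a sensitivity of order $d$. The recent method of Brown et al. (2026) saves a factor $t$ in samples at a factor $e^t$ in time. This leaves a basic question open: *can an efficient estimator of one coefficient avoid the product of the dimension and the privacy cost?*

We answer it using semidefinite relaxations and a classic Propose-Test-Release (PTR) step, which we state in the language of generalized PTR (Redberg, Zhu and Wang, 2023). That framework runs a mechanism that need not be private, after privately testing one number: an upper bound on its privacy loss at the given dataset. We design a mechanism for which this number is efficiently computable and can be tested with noise independent of $d$.

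In the *Gaussian model*, the records are i.i.d. with $x_i\sim N(0,\Sigma)$ and $y_i=x_i^\top\theta^*+N(0,\sigma^2)$. The parameters $\Sigma\succ0$, $\sigma>0$ and $\theta^*\in\mathbb R^d$ are unknown. The target is $u^\top\theta^*$ for a public $u\neq0$, and accuracy is measured in units of $\tau=\sigma\sqrt{u^\top\Sigma^{-1}u}$. Write $\hat\theta$ for the least-squares solution.

**Theorem 1.1.** Let $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$. Put $m=n-d$, $L=\log(n/\beta)$ and $k=\Theta(\epsilon^{-1}\log(1/\beta\delta))$. There is a polynomial-time algorithm, $(\epsilon,\delta)$-DP on all inputs, with the following guarantee in the Gaussian model. If

$$m\ge C\min\{k^2L,\ (k+(kd)^{2/3})L^3\},\tag{1}$$

then with probability at least $1-2\beta$ its output $\tilde b$ satisfies

$$|\tilde b-u^\top\hat\theta|\le\frac{CkL}{m}\tau,\qquad |\tilde b-u^\top\theta^*|\le C\left(\sqrt{\frac{\log(1/\beta)}m}+\frac{kL}m\right)\tau .$$

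The paper makes four contributions.

1. We give an efficient test of the data-dependent privacy loss for optimal values of least-squares problems (Section 4).
2. We prove Theorem 1.1. After a dimension-free overhead of $\tilde O(1/\epsilon^2)$ samples, each control again costs exactly one sample.
3. We obtain private confidence intervals whose width is asymptotically that of the classical $t$-interval, even when $d/n\to1$. We also treat subgaussian data and misspecified models.
4. We give a reduction showing that the term $(d/\epsilon)^{2/3}$ is necessary for efficient estimators, under a planted sparse vector conjecture.

## 2 Related Work

**Private regression.** Efficient estimators of the whole vector include those of Sheffet (2017), Wang (2018) and Brown et al. (2024). That task requires about $d/\epsilon$ samples (Cai, Wang and Zhang, 2021). The regression application of Redberg et al. (2023) privately lower-bounds $\lambda_{\min}(X^\top X)$. Asi, Duchi and Talwar (2025) use private eigenvalue certificates to release a single parameter with asymptotically instance-optimal error, for a broader class of losses than ours. For covariates of norm $\sqrt d$, both certificates become informative only at $n\gtrsim d/\epsilon$.

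**Black-box and monotone statistics.** Subsample-and-aggregate is due to Nissim, Raskhodnikova and Smith (2007). The shifted inverse mechanism (Fang, Dong and Yi, 2022) uses fewer samples, but in general searches over all deletions of $\tilde O(1/\epsilon)$ records. The closest work is Brown, Linder, Majid and Singhal (2026). They prove the tradeoff quoted above for monotone statistics, apply it to a single regression coefficient, and show that it is essentially optimal for black-box access. We avoid their lower bound by using the algebra of least squares.

**Relaxations in private algorithms.** Sequences that interleave on neighboring datasets appear in Chen and Zhou (2013), who build them from linear programs, and in the ladder functions of Zhang et al. (2015). Section 4.1 combines this idea with PTR. Sum-of-squares relaxations were used for private estimation by Kothari, Manurangsi and Velingker (2022) and Hopkins et al. (2023), and for robust regression by Klivans, Kothari and Meka (2018).

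**Certifying robustness to deletions.** Rubinstein and Hopkins (2024) bound the effect of deletions on least squares, without privacy. Our Lemma 5.2 adapts the folklore certificate based on pairwise inner products. Diakonikolas, Hopkins, Pensia and Tiegel (2024) certify that no $k$ rows dominate a direction once $n^3\gg k^2d^{2+c}$, in time $n^{O(1/c)}$. We need this threshold within one fixed relaxation, and prove it with logarithmic losses in Lemma 5.3. The partial transposition used there is a standard device in tensor algorithms (Ge and Ma, 2015; Hopkins et al., 2016).

## 3 Preliminaries

A dataset $Z=(X,y)$ has $n$ rows $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. Neighbors $Z\simeq Z'$ differ in at most one row. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in S]\le e^\epsilon\Pr[\mathcal M(Z')\in S]+\delta$ for all neighbors and all events $S$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

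### 3.1 Generalized PTR

**Definition 3.1 (Data-dependent privacy loss).** The loss $\epsilon_{\mathcal M}(Z)$ is the least $\epsilon'\in[0,\infty]$ such that, for every $Z'\simeq Z$, the probabilities of any event under $\mathcal M(Z)$ and $\mathcal M(Z')$ are within a factor $e^{\epsilon'}$ of each other.

**Theorem 3.2 (Redberg et al., 2023, special case).** Suppose an $\epsilon_0$-DP test passes with probability at most $\delta_0$ whenever $\epsilon_{\mathcal M}(Z)>\epsilon_0$. Then releasing $\mathcal M(Z)$ if the test passes, and $\perp$ otherwise, is $(2\epsilon_0,\delta_0)$-DP.

### 3.2 Tilted least squares

When $X$ has rank $d$, define

$$H=X(X^\top X)^{-1}X^\top,\quad r=y-X\hat\theta,\quad w=X(X^\top X)^{-1}u,\quad R=\|r\|^2,\quad Q=\|w\|^2.$$

The classical standard error of $u^\top\hat\theta$ is $\sqrt{RQ/m}$. For a tilt $g\in\mathbb R^d$, let

$$V(y,g)=\inf_\theta\ \|y-X\theta\|^2-2g^\top\theta .$$

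For $g=\lambda u$, the minimizer is $\hat\theta+\lambda(X^\top X)^{-1}u$. Its residual is $r-\lambda w$ and its value is $R-2\lambda u^\top\hat\theta-\lambda^2Q$. Hence, for every $\lambda>0$,

$$R=V(y,0),\qquad Q=-V(0,u),\qquad u^\top\hat\theta=\frac{V(y,-\lambda u)-V(y,\lambda u)}{4\lambda}.\tag{2}$$

It therefore suffices to release four optimal values.

## 4 Certified PTR

Fix

$$\epsilon_0=\epsilon/8,\qquad t=\left\lceil\frac{2}{\epsilon_0}\log\frac8{\beta\delta}\right\rceil,\qquad k=3t+1 .$$

### 4.1 Construction of the test

**Definition 4.1 (Ladder).** A ladder is a sequence of statistics $f_2,\dots,f_k$ with values in $[-\infty,\infty)$ such that $f_{j+1}(Z')\le f_j(Z)$ whenever $Z\simeq Z'$.

Taking $Z'=Z$ shows that a ladder is nonincreasing in $j$. We start at $j=2$ only for numerical reasons (Appendix C).

For a proposed noise scale $\phi$, consider the mechanism

$$\mathcal M_\phi(Z)=\frac1t\sum_{j=t+2}^{2t+1}f_j(Z)+\mathrm{Lap}(\phi),$$

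which outputs $\perp$ if the sum is infinite. It need not satisfy any worst-case privacy guarantee. For $0\le q<t$, put

$$E_q(Z)=\frac{f_{t+1-q}(Z)-f_{2t+2+q}(Z)}{t\phi},$$

with $E_q=\infty$ if either term is infinite. We will see that $E_0$ bounds the data-dependent privacy loss.

> **Algorithm 1: Release$(f,\Delta)$**
> 1. Propose $\phi=\Delta/(t\epsilon_0)$.
> 2. Compute $N(Z)=\#\{q:E_q(Z)\le\epsilon_0\}$.
> 3. If $N(Z)+\mathrm{Lap}(1/\epsilon_0)>t/2$, release $\mathcal M_\phi(Z)$. Otherwise output $\perp$.

**Theorem 4.2.** For every ladder and every $\Delta>0$, Algorithm 1 is $(\epsilon/4,\delta/4)$-DP. If all $f_j(Z)$ lie in $[F-\Delta,F]$, its output is within $2\Delta$ of $F$ with probability at least $1-\beta/4$.

*Proof.* For $Z'\simeq Z$ we have $f_{j+1}(Z)\le f_j(Z')\le f_{j-1}(Z)$. Sum over $t+2\le j\le2t+1$ and telescope. If $E_0(Z)$ is finite, the sums for $Z$ and $Z'$ are finite and differ by at most $f_{t+1}(Z)-f_{2t+2}(Z)$. Thus $\epsilon_{\mathcal M_\phi}(Z)\le E_0(Z)$.

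The sequence $E_q(Z)$ is nondecreasing, and the ladder property gives $E_q(Z')\le E_{q+1}(Z)$. So $N$ has sensitivity one and the test is $\epsilon_0$-DP. If $\epsilon_{\mathcal M_\phi}(Z)>\epsilon_0$, then $N(Z)=0$, and the test passes with probability $\frac12e^{-\epsilon_0t/2}\le\delta/4$. Theorem 3.2 gives privacy.

Under the accuracy hypothesis, $N(Z)=t$. The test then fails with probability at most $\beta/16$. The output noise exceeds $\Delta$ in absolute value with probability $e^{-t\epsilon_0}\le\beta/8$. ∎

### 4.2 Which ladder to use

The least value of $V$ attainable by deleting $j$ rows is a ladder, but computing it directly takes time $n^{\Theta(j)}$. We relax it.

Let $s_1,\dots,s_n\in\{0,1\}$ indicate deleted rows, and set $s_0=1$. Consider the functions of $(s,\theta)$ spanned by the products of $s_is_l$, for $0\le i,l\le n$, with polynomials of degree at most two in $\theta$. Let $\mathcal K_j$ be the set of linear functionals $\tilde{\mathbb E}$ on this space with $\tilde{\mathbb E}1=1$ and

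$$\tilde{\mathbb E}\Big(\sum_{i=0}^ns_ip_i\Big)^2\ge0,\tag{K1}$$

$$\tilde{\mathbb E}\,s_is_lp^2\ge0,\tag{K2}$$

$$\tilde{\mathbb E}\,s_i\Big(j-\sum_{l=1}^ns_l\Big)p^2\ge0,\tag{K3}$$

for all affine functions $p,p_0,\dots,p_n$ of $\theta$ and all $0\le i,l\le n$. These are semidefinite constraints of order at most $(n+1)(d+1)$, and they do not involve the data. By (K1), the Cauchy–Schwarz inequality holds for functions of the form $\sum_i s_ip_i$. Define

$$V_j(y,g)=\inf_{\tilde{\mathbb E}\in\mathcal K_j}\tilde{\mathbb E}\Big[\sum_{i=1}^n(1-s_i)(y_i-x_i^\top\theta)^2-2g^\top\theta\Big].$$

Evaluation at $s=0$ and any $\theta$ belongs to $\mathcal K_j$, so $V_j\le V$.

**Lemma 4.3.** For every fixed $g$, the sequences $V_j(y,g)$ and $V_j(0,g)$ are ladders.

*Proof.* Let $Z$ and $Z'$ agree outside row $a$, and let $\tilde{\mathbb E}\in\mathcal K_j$. Define $\tilde{\mathbb E}'$ by substituting $s_a=1$ and then applying $\tilde{\mathbb E}$. This preserves (K1) and (K2). For $i\ne a$, the expression (K3) with budget $j+1$ becomes

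$$\tilde{\mathbb E}\,s_i\Big(j-\sum_{l=1}^ns_l\Big)p^2+\tilde{\mathbb E}\,s_is_ap^2\ge0.$$

The case $i=a$ reduces to $i=0$. Hence $\tilde{\mathbb E}'\in\mathcal K_{j+1}$.

The objective of $\tilde{\mathbb E}'$ on $Z'$ equals that of $\tilde{\mathbb E}$ on $Z$ with term $a$ removed. That term is $\tilde{\mathbb E}[((1-s_a)(y_a-x_a^\top\theta))^2]$, which is nonnegative by (K1). The same argument applies with all responses set to zero. ∎

### 4.3 When the test passes

Privacy is now settled for all inputs. For accuracy, we only need the relaxation to be nearly tight on the dataset at hand.

**Definition 4.4.** Let $\gamma\in(0,1)$. The design $X$ is *$\gamma$-certified* if, for all $\tilde{\mathbb E}\in\mathcal K_k$ and $\theta_0\in\mathbb R^d$, the vector $a=X(\theta-\theta_0)$ satisfies

$$\tilde{\mathbb E}\sum_{i=1}^ns_ia_i^2\le(1-\gamma)\,\tilde{\mathbb E}\|a\|^2.$$

**Lemma 4.5.** Suppose $X$ has rank $d$ and is $\gamma$-certified. Let $\theta_0$ attain $V(y,g)$, with residual $\rho=y-X\theta_0$. Then for all $j\le k$,

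$$V(y,g)-k\|\rho\|_\infty^2/\gamma\le V_j(y,g)\le V(y,g).$$

*Proof.* With $a=X(\theta-\theta_0)$, the function inside the definition of $V_j$ equals

$$V(y,g)+\|a\|^2-\sum_is_i(\rho_i-a_i)^2.$$

The difference $\rho_i^2/\gamma+a_i^2/(1-\gamma)-(\rho_i-a_i)^2$ is the square of an affine function of $\theta$. By (K2), (K3) and Definition 4.4, every $\tilde{\mathbb E}\in\mathcal K_j\subseteq\mathcal K_k$ satisfies

$$\tilde{\mathbb E}\sum_is_i(\rho_i-a_i)^2\le k\|\rho\|_\infty^2/\gamma+\tilde{\mathbb E}\|a\|^2.$$

Substituting gives the lower bound. ∎

## 5 Applications

### 5.1 Releasing a coefficient and its standard error

> **Algorithm 2: One coefficient with certified PTR**
>
> **Input:** $Z$, $u$, and a proposed tolerance $\eta\in(0,1/20]$. If any call returns $\perp$, output $\perp$.
> 1. Set $\log\tilde R=\text{Release}(\log V_j(y,0),\,2\eta)$.
> 2. Set $-\log\tilde Q=\text{Release}(-\log(-V_j(0,u)),\,2\eta)$.
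> 3. Set $\lambda=\sqrt{\tilde R/\tilde Q}$ and $\tilde V_\pm=\text{Release}(V_j(y,\pm\lambda u),\,5\eta\tilde R)$.
> 4. Output $\tilde b=(\tilde V_--\tilde V_+)/(4\lambda)$, together with $\tilde R$ and $\tilde Q$.

Call $Z$ *$\eta$-regular* if $X$ has rank $d$, $R>0$, and for some $\gamma$ the design is $\gamma$-certified with

$$k\|r\|_\infty^2\le\gamma\eta R,\qquad k\|w\|_\infty^2\le\gamma\eta Q.$$

**Theorem 5.1.** Algorithm 2 is $(\epsilon,\delta)$-DP. On every $\eta$-regular dataset, with probability at least $1-\beta$,

$$|\log(\tilde R/R)|\le4\eta,\qquad|\log(\tilde Q/Q)|\le4\eta,\qquad|\tilde b-u^\top\hat\theta|\le7\eta\sqrt{RQ}.$$

*Proof.* On every dataset, $V_j(y,0)\ge0$ and $V_j(0,u)\le V(0,u)<0$. The first two calls apply increasing maps to ladders, with values in $[-\infty,\infty)$, so their inputs are ladders. The parameters of the last two calls depend only on earlier outputs. Privacy follows from Theorem 4.2 and adaptive composition.

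On a regular dataset, Lemma 4.5 gives

$$V_j(y,0)\in[(1-\eta)R,R],\qquad -V_j(0,u)\in[Q,(1+\eta)Q].$$

Theorem 4.2 yields the first two bounds. Given these, both $R$ and $\lambda^2Q$ are at most $e^{1/5}\tilde R$. Therefore

$$k\|r\mp\lambda w\|_\infty^2/\gamma\le2\eta(R+\lambda^2Q)\le4.9\,\eta\tilde R.$$

So each $\tilde V_\pm$ is within $10\eta\tilde R$ of $V(y,\pm\lambda u)$. By (2), the final error is at most $5\eta\sqrt{\tilde R\tilde Q}\le7\eta\sqrt{RQ}$. Each of the four calls fails with probability at most $\beta/4$. ∎

The algorithm solves fewer than $4k$ semidefinite programs. Appendix C shows that approximate solutions suffice.

### 5.2 Random designs

We use two certificates. The first works even when $n$ barely exceeds $d$.

**Lemma 5.2.** Let $h=\max_iH_{ii}$ and $\mu=\max_{i\ne l}|H_{il}|$. If $h+k\mu\le1-\gamma$, then $X$ is $\gamma$-certified.

*Proof.* Put $b_i=s_ia_i$ and $B=\tilde{\mathbb E}\sum_is_ia_i^2$. Since $Ha=a$ and $H$ is an orthogonal projection, Cauchy–Schwarz gives

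$$B^2=(\tilde{\mathbb E}\langle Hb,a\rangle)^2\le\tilde{\mathbb E}[b^\top Hb]\ \tilde{\mathbb E}\|a\|^2.$$

Applying (K2) to $a_i\pm a_l$ gives $|\tilde{\mathbb E}b_ib_l|\le\frac12\tilde{\mathbb E}s_is_l(a_i^2+a_l^2)$. By (K3), the sum of these bounds over $i\neq l$ is at most $kB$. Thus $\tilde{\mathbb E}[b^\top Hb]\le(h+k\mu)B$, and so $B\le(h+k\mu)\tilde{\mathbb E}\|a\|^2$. ∎

The second certificate is stronger when $k$ is well above $\sqrt d$. It is proved in Appendix A.

**Lemma 5.3.** In the Gaussian model, if $n\ge C\big(d+(k+(kd)^{2/3})L^3\big)$, then $X$ is $\frac12$-certified with high probability.

Here and below, "with high probability" means with failure probability at most $(\beta/n)^{c}$, where $c$ can be made any constant by enlarging $C$. This permits union bounds over polynomially many events.

*Proof of Theorem 1.1.* We first show that $X$ is $\gamma$-certified with $\gamma=m/(2n)$.

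Suppose the minimum in (1) is $k^2L$. The matrix $I-H$ is a uniformly random projection of rank $m$. For a fixed unit vector $v$, the variable $v^\top(I-H)v$ has the law of $\chi^2_m/(\chi^2_m+\chi^2_d)$. It is therefore within $C\sqrt{mL}/n$ of $m/n$ with high probability. Apply this to the coordinate vectors and their normalized pairwise sums and differences. We obtain

$$h\le1-\frac mn+\frac{C\sqrt{mL}}n,\qquad\mu\le\frac{C\sqrt{mL}}n.$$

Since $m\ge Ck^2L$, Lemma 5.2 applies with $\gamma=m/(2n)$.

Otherwise $k^2\ge(kd)^{2/3}$, which implies $(kd)^{2/3}\ge d$. Then Lemma 5.3 applies, and $1/2\ge m/(2n)$.

The law of $(X,y)$ is invariant under rotations of $\mathbb R^n$. So $r/\|r\|$ and $w/\|w\|$ are each uniform on the sphere, and with high probability

$$\|r\|_\infty^2\le CLR/n,\qquad \|w\|_\infty^2\le CLQ/n.$$

The dataset is thus $\eta$-regular for the public choice $\eta=C_1kL/m$, with $C_1$ an absolute constant. Condition (1) ensures $\eta\le1/20$.

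Finally, $R\sim\sigma^2\chi^2_m$ and $Q\sim u^\top\Sigma^{-1}u/\chi^2_{m+1}$. With high probability, $\sqrt{RQ}\le2\tau$ and $\sigma^2Q\le2\tau^2/m$. Given $X$, the error $u^\top(\hat\theta-\theta^*)$ is $N(0,\sigma^2Q)$. Theorem 5.1 and a Gaussian tail bound finish the proof. ∎

**Corollary 5.4 (Confidence intervals).** Assume (1), and let $t^*$ be the $1-a/2$ quantile of Student's distribution with $m$ degrees of freedom. The private interval

$$\tilde b\pm e^{4\eta}\big(t^*+7\eta\sqrt m\big)\sqrt{\tilde R\tilde Q/m}$$

covers $u^\top\theta^*$ with probability at least $1-a-2\beta$. If $a$ is fixed and $m/(kL)^2\to\infty$, then with probability at least $1-2\beta$ its width is $1+o(1)$ times that of the classical interval.

*Proof.* On the event of Theorem 5.1, it contains the classical interval $u^\top\hat\theta\pm t^*\sqrt{RQ/m}$. The ratio of the widths is at most $e^{8\eta}(1+7\eta\sqrt m/t^*)$, and $\eta\sqrt m=C_1kL/\sqrt m$. ∎

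Neither Gaussianity nor a correct linear model is needed to go below $d/\epsilon$. For a general distribution, let $\Sigma=\mathbb Exx^\top$, let $\theta^*$ be the population least-squares solution, and let $\sigma^2=\mathbb E(y-x^\top\theta^*)^2$.

**Proposition 5.5.** Suppose $(\Sigma^{-1/2}x,(y-x^\top\theta^*)/\sigma)$ has subgaussian norm $O(1)$, and $n\ge C(d+kL+k\sqrt{dL})$. Then Algorithm 2 with $\eta=C_1kL/n$ satisfies $|\tilde b-u^\top\hat\theta|\le CkL\tau/n$ with probability at least $1-2\beta$.

The proof is in Appendix B.

### 5.3 Optimality

Suppose an $(\epsilon,\delta)$-DP estimator of $\theta_1^*$, with $\delta\le\epsilon/100$, has error at most $\alpha\tau$ with probability $0.9$ in every Gaussian model. Assume $\alpha\le0.1$.

Three terms of our bound are necessary for standard reasons. Take $\Sigma=I$ and $\sigma=1$.

- If $n<d$, the first coordinate vector almost surely lies outside the row space of $X$. Under the prior $\theta^*\sim N(0,T^2I)$, the posterior of $\theta_1^*$ is Gaussian with variance diverging as $T\to\infty$. So $n\ge d$.
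- The models $\theta^*=0$ and $\theta^*=(3\alpha,0,\dots,0)$ have per-record KL divergence $O(\alpha^2)$ and total variation $O(\alpha)$. Le Cam's method and its private version (Acharya, Sun and Zhang, 2021) give $n=\Omega(1/\alpha^2+1/(\alpha\epsilon))$.

For $\epsilon\ge d^{-1/2}$, these match Theorem 1.1 up to logarithms.

For the remaining term, consider distinguishing two laws on $n\times(d+1)$ matrices. Under the *null*, $Z=G$ is standard Gaussian. Under the *planted* law,

$$Z=G(I-vv^\top)+\big(\sqrt{1-d^{-2}}\,a+d^{-1}\xi\big)v^\top .$$

Here $v$ is a uniform unit vector, $\xi\sim N(0,I_n)$, and $a$ has $k_0$ nonzero entries $\pm\sqrt{n/k_0}$ with random positions and signs. All of these are independent.

**Conjecture 5.6 (Noisy planted sparse vector).** Fix $c>0$ and let $2d\le n\le d^{O(1)}$. If $n^{3/2+c}/d\le k_0\le n/2$, no polynomial-time test distinguishes the two laws with constant advantage.

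This threshold is supported by low-degree lower bounds (Mao and Wein, 2021; see also Diakonikolas et al., 2024). The noise $\xi$ is included because lattice methods solve the noiseless problem. Our reduction uses group privacy, as in Georgiev and Hopkins (2022).

**Theorem 5.7.** For $k_0\le1/\epsilon$ and large $d$, one call to an estimator as above distinguishes the two laws with advantage at least $0.4$. Under Conjecture 5.6, polynomial-time estimators therefore need $n\ge(d/\epsilon)^{2/3-o(1)}$ when $1/\epsilon\le d^{O(1)}$.

*Proof.* Treat the last column as $y$, and accept if the estimate lies in $[-0.1,0.1]$. Under the null, $\theta_1^*=0$ and $\tau=1$, so we accept with probability at least $0.9$.

Under the planted law, first replace $a$ by zero. Given $v$, the rows are now i.i.d. Gaussian with precision matrix $I+\kappa vv^\top$, where $\kappa=d^2-1$. This is a Gaussian model with

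$$\theta_1^*=-\frac{\kappa v_1v_{d+1}}{1+\kappa v_{d+1}^2},\qquad\tau^2=\frac{1+\kappa v_{d+1}^2+\kappa v_1^2}{(1+\kappa v_{d+1}^2)^2}.$$

As $d\to\infty$, $\theta_1^*$ converges in law to a standard Cauchy variable, and $\tau\to0$ in probability. The acceptance probability is at most $0.1+\frac2\pi\arctan(0.1)+o(1)\le0.17$.

Restoring $a$ changes $k_0$ rows. By group privacy, the acceptance probability becomes at most $e^{k_0\epsilon}(0.17+k_0\delta)\le0.18e<0.5$.

For the last claim, take $k_0=\lfloor1/\epsilon\rfloor$. Since $n=\Omega(d+1/\epsilon)$, we can arrange $n\ge2\max\{d,k_0\}$ by adding ignored samples, at a constant-factor cost. The conjecture then forces $k_0<n^{3/2+c}/d$ for every fixed $c>0$. ∎

## 6 Limitations and Future Work

The semidefinite programs have polynomial size but are large, and we report no experiments. We have not optimized logarithmic factors. The lower bound of order $(d/\epsilon)^{2/3}$ is conditional. Our optimality claims concern the total sample size, so they do not show that the lower-order overhead $1/\epsilon^2$ is necessary. For general subgaussian data, we prove only the weaker term $\sqrt d/\epsilon$ in place of $(d/\epsilon)^{2/3}$.

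Identity (2) is exact because the loss is quadratic. We leave the corresponding question for logistic regression and other generalized linear models open.

## 7 Conclusion

A regression coefficient is a scaled difference of two optimal values, and relaxing those values gives a privacy loss that can be tested efficiently. PTR then releases the coefficient and its standard error without the $d/\epsilon$ cost of earlier polynomial-time methods.

## Appendix A: Proof of Lemma 5.3

Let $D=d+L$, $z_i=\Sigma^{-1/2}x_i$ and $T_i=z_iz_i^\top-I$. Let $M$ be the symmetric $nd\times nd$ matrix with blocks

$$M_{il}=T_lT_i\quad(i\ne l),\qquad M_{ii}=0.$$

The order of the factors matters. The blocks $T_iT_l$ would represent the same polynomial below, but with a much larger operator norm.

With high probability, $\|z_i\|^2\le CD$ and $|z_i^\top z_l|\le C\sqrt{DL}$ for all $i\ne l$. Consequently

$$\|T_i\|_F^2\le CD^2,\qquad\|T_lT_i\|^2\le CD^3L.\tag{3}$$

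### A.1 The norm of $M$

**Lemma A.1.** If $n\ge D$, then $\|M\|\le C(nL+\sqrt n\,DL^{5/2})$ with high probability.

*Proof.* We use two facts. First, for any fixed matrix $A$,

$$\mathbb E(\operatorname{tr}T_iA)^2=\operatorname{Var}(z_i^\top Az_i)\le2\|A\|_F^2.\tag{4}$$

Second, let $Y_i$ be independent positive semidefinite matrices of order at most $n^2$, and fix $B>0$. The matrix Chernoff inequality (Tropp, 2012) gives, with high probability,

$$\Big\|\sum_iY_i\mathbf 1\{\|Y_i\|\le B\}\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+CBL.\tag{5}$$

In each use below, the truncation is inactive with high probability.

Fix disjoint $I,J\subseteq[n]$. For $i\in I$, let $B_i=(T_lT_i)_{l\in J}$ be the $i$th block row of the submatrix $M_{IJ}$.

*Step 1: a Gram matrix.* The matrix $K=(\operatorname{tr}T_lT_{l'})_{l,l'\in J}$ has the same norm as $\sum_{l\in J}\operatorname{vec}(T_l)\operatorname{vec}(T_l)^\top$. By (4), each summand has mean at most $2I$. So (3) and (5) give

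$$\|K\|\le C(n+D^2L).$$

*Step 2: one block row.* Condition on $z_i$. Then $B_iB_i^\top=\sum_{l\in J}T_lT_i^2T_l$ is a sum of independent positive semidefinite matrices. For a unit vector $b$, applying (4) to each coordinate gives $\mathbb E\|T_iT_lb\|^2\le2\|T_i\|_F^2$. So (3) and (5) give

$$\|B_i\|^2\le C(nD^2+D^3L^2).$$

*Step 3: all block rows.* Condition instead on $(z_l)_{l\in J}$, which makes the $B_i$ independent. For a vector $q=(q_l)_{l\in J}$ with $q_l\in\mathbb R^d$, coordinate $c$ of $B_iq$ is $\operatorname{tr}(T_iA_c)$, where $A_c=\sum_lq_l\mathbf e_c^\top T_l$. By (4),

$$\mathbb E\|B_iq\|^2\le2\sum_c\|A_c\|_F^2=2\sum_{l,l'}K_{ll'}\langle q_l,q_{l'}\rangle\le2\|K\|\|q\|^2.$$

Apply (5) to $B_i^\top B_i$, truncating at the bound of Step 2. This gives

$$\|M_{IJ}\|^2\le4n\|K\|+CL(nD^2+D^3L^2)\le C(n^2+nD^2L^3).$$

Finally, halve $[n]$ recursively. Each pair $i\ne l$ is separated at exactly one split $(I,J)$. The splits at a given depth contribute a block-diagonal matrix whose norm is the largest $\|M_{IJ}\|$ at that depth. There are fewer than $n$ splits and at most $\lceil\log_2n\rceil$ depths. A union bound and the triangle inequality prove the lemma. ∎

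### A.2 From the norm to the certificate

Fix $\tilde{\mathbb E}\in\mathcal K_k$ and $\theta_0$. Put

$$v=\Sigma^{1/2}(\theta-\theta_0),\qquad\nu=\tilde{\mathbb E}\|v\|^2,\qquad S=\tilde{\mathbb E}\sum_is_i(z_i^\top v)^2,\qquad A=\sum_is_iT_i.$$

If $\nu=0$, then $S=0$ by Cauchy–Schwarz, so assume $\nu>0$. By (K3) and Cauchy–Schwarz,

$$S-k\nu\le\tilde{\mathbb E}\,v^\top Av\le\big(\nu\,\tilde{\mathbb E}\|Av\|^2\big)^{1/2}.$$

A scalar equals its transpose, so $v^\top T_iT_lv=v^\top T_lT_iv$. Writing $s\otimes v=(s_iv)_{i=1}^n$, we obtain

$$\|Av\|^2=\sum_is_i\big[(\|z_i\|^2-2)(z_i^\top v)^2+\|v\|^2\big]+(s\otimes v)^\top M(s\otimes v).$$

By (K2) and (K3), the first sum contributes at most $CDS+k\nu$. Since $\|M\|I-M\succeq0$, (K1) bounds the contribution of the last term by $\|M\|\,\tilde{\mathbb E}\sum_is_i\|v\|^2\le k\|M\|\nu$. Hence

$$(S/\nu-k)_+^2\le CD\,S/\nu+k+k\|M\|,$$

which implies

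$$S/\nu\le C\big(k+D+\sqrt{k\|M\|}\big).$$

Lemma A.1 and $D\le2dL$ give $k\|M\|\le C(knL+kd\sqrt nL^{7/2})$. The hypothesis of Lemma 5.3, with a large enough constant, therefore gives $S\le n\nu/4$.

With high probability, also $\sum_iz_iz_i^\top\succeq\frac n2I$. Then $\tilde{\mathbb E}\|X(\theta-\theta_0)\|^2\ge n\nu/2\ge2S$. None of the probabilistic events depends on $\tilde{\mathbb E}$ or $\theta_0$, so $X$ is $\frac12$-certified. ∎

## Appendix B: Proof of Proposition 5.5

Regularity is unchanged by linear reparametrization, by subtracting $X\theta^*$ from $y$, and by rescaling $y$. So assume $\Sigma=I$, $\theta^*=0$ and $\sigma=1$. The rows $(x_i,y_i)$ are then isotropic and subgaussian.

Since $n\ge CD$, standard concentration (Vershynin, 2012, Theorem 5.39) shows that, with high probability, every Gram matrix of these rows with at most two rows removed has spectrum in $[0.9n,1.1n]$. Also $\|x_i\|^2\le CD$ for all $i$ with high probability.

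Write $A=X^\top X$, and use subscripts to denote removed rows. The spectral bounds give

$$H_{ii}\le\tfrac14,\qquad\|\hat\theta_{-i}\|\le1,\qquad R\in[0.9n,1.1n],\qquad Q\in\Big[\frac{\|u\|^2}{1.1n},\frac{\|u\|^2}{0.9n}\Big].$$

The Woodbury identity gives

$$|H_{il}|\le|x_i^\top A_{-il}^{-1}x_l|,\qquad|w_i|\le|x_i^\top A_{-i}^{-1}u|,\qquad|r_i|\le|y_i-x_i^\top\hat\theta_{-i}|.$$

Each right-hand side is the absolute value of a linear function of row $i$, with coefficients independent of that row. Subgaussian tails bound them by $C\sqrt{DL}/n$, $C\sqrt L\|u\|/n$ and $C\sqrt L$, respectively.

Lemma 5.2 now applies with $\gamma=1/2$, and the dataset is $(C_1kL/n)$-regular. Since $\sqrt{RQ}\le2\tau$, Theorem 5.1 completes the proof. ∎

## Appendix C: Numerical precision

We treat Laplace sampling and scalar operations as exact, as is customary. The semidefinite programs need only be solved approximately.

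Add the public constraint $\tilde{\mathbb E}\|\theta\|^2\le\Lambda$, with $\Lambda\ge2$. The substitution in Lemma 4.3 preserves it, and it makes the feasible set bounded. For $j\ge2$, there is an explicit strictly feasible point: take $s$ uniform among vectors with at most two ones, and independently $\theta\sim N(0,I/d)$. The ellipsoid method therefore computes a deterministic $V_j'$ with $|V_j'-V_j|\le\zeta$, in time polynomial in the input length and $\log(\Lambda/\zeta)$.

Use $\hat V_j=V_j'-2j\zeta$ in place of $V_j$, and interpret the logarithm of a nonpositive number as $-\infty$. For neighbors,

$$\hat V_{j+1}(Z')\le V_j(Z)-(2j+1)\zeta\le\hat V_j(Z).$$

So $\hat V$ is an exact ladder, and privacy is unaffected.

Also $V_j-(2k+1)\zeta\le\hat V_j\le V_j$. The accuracy proof of Theorem 5.1 has enough slack provided that $(2k+1)\zeta\le\eta\min\{R,Q\}/100$ and that $\Lambda$ exceeds the squared norms of the four minimizers. For regular inputs whose entries and parameters have a public bit length $B$, Cramer's rule shows that the public choice $\Lambda=1/\zeta=2^{\mathrm{poly}(n,k,B)}$ meets both conditions. The bit length thus affects only the running time.
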